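\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{tm}{Theorem}
\newtheorem{cy}{Corollary}
\newtheorem{la}{Lemma}
\newtheorem{as}{Assumption}
\numberwithin{equation}{section}
\def\E{{\rm E}}
\def\P{{\rm P}}
\def\R{\mathbb{R}}
\def\Var{{\rm Var}}
\def\tr{{\rm tr}}
\def\eig{{\rm eig}}
\def\dist{{\rm dist}}
\def\dv{{\rm div}\,}
\def\mU{\mathcal{U}}
\def\mM{\mathcal{M}}
\def\mF{\mathcal{F}}
\def\mA{\mathcal{A}}
\def\mR{\mathcal{R}}
\def\mS{\mathcal{S}}
\def\mI{\mathcal{I}}
\def\mX{\mathcal{X}}
\def\mP{\mathcal{P}}

\begin{document}

\title{\bf Minimax Rates for Nonparametric Spatial Autoregression on Bounded-Degree Networks: Feedback Removes Up to Two Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the linear spatial autoregressive (SAR) model, quasi-score matching discards the determinant in the likelihood and keeps the root-$n$ rate. This paper shows that the determinant changes the optimal rate itself when the response depends on $d$ spatial lags through an unknown function. The gain is governed by the rank $r$ of a feedback matrix, which records how a unit's shock returns to its own lags. For Sobolev smoothness $s\geq 2d+3$, the minimax $L^2$ rate is that of nonparametric regression in dimension $d-\min(r,2)$, with $n$ replaced by $n/\log n$ when $r=2$. In particular, a function of two endogenous lags can be estimated at the rate $\sqrt{\log n/n}$ under feedback of rank two, and no admissible network removes more than two dimensions. The weights matrices may be random, but have bounded degrees, bounded influence and peer groups that do not overlap completely. The function is a contraction and is affine outside a known cube. The shocks are independent and identically distributed with an unknown regular density, and one observed covariate has a conditional mean that increases with the shock. The estimator evaluates no determinant, but it uses an exhaustive search.
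\end{abstract}

\noindent{\it Keywords:} Curse of dimensionality, feedback, Jacobian determinant, minimax rate, spatial autoregressive model.

\section{Introduction}

The spatial autoregressive (SAR) model of Cliff and Ord (1973) explains each response by a weighted average of other responses. When units are linked in several ways, for instance by friendship and by location, the model has one such spatial lag for each kind of link (see, e.g., Gupta and Robinson, 2018). Economic theory seldom says that the lags act linearly or additively.

For units $i=1,\dots,n$, let $y=(y_1,\dots,y_n)^\top$ collect the responses, and let $W_l=(w_{l,ij})_{n\times n}$, $l=1,\dots,d$, be row-normalized weights matrices. We study the model
\begin{equation}\label{eq:model}
y_i=m(u_i)+v_i,\qquad u_i=\big((W_1y)_i,\dots,(W_dy)_i\big)^\top ,
\end{equation}
where $m:\R^d\to\R$ is unknown. The shock $v_i$ contains the effect of the unit's own random regressors together with its error, as in $v_i=x_i^\top\beta+\varepsilon_i$. We observe $y$, the weights matrices, and a scalar covariate $z_i$ that is related to $v_i$, such as one of the regressors. The linear SAR model is the case $m(u)=\lambda^\top u$.

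The likelihood of the linear model contains the determinant of an $n\times n$ matrix (Lee, 2004). For the model with one lag, Liang and Zou (2023) observed that this determinant is a normalizing constant, so that score matching (Hyv\"arinen, 2005) eliminates it. Their estimator is root-$n$ consistent and its loss of efficiency is small in simulations. They close by asking for a theory with random weights that reaches nonlinear models. In (\ref{eq:model}), however, the determinant depends on $y$ and does not disappear under differentiation. This raises the question of how much information it holds.

We answer this question by finding the minimax rate for $m$. The relevant feature of the network is the response $\partial u_i/\partial v_i\in\R^d$ of a unit's lags to its own shock, which vanishes unless the unit lies on a cycle. Let $r$ be the number of directions that these vectors span across units, in the quantitative sense of Section \ref{sec:est}. If $m$ has $s$ derivatives in $L^2$, the rate is
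\begin{equation}\label{eq:rate}
\delta_{n,r}=\begin{cases}
n^{-s/(2s+d)}, & r=0,\\
n^{-s/(2s+d-1)}, & r=1,\\
(n/\log n)^{-s/(2s+d-2)}, & r=2,\\
n^{-s/(2s+d-2)}, & r\geq 3.
\end{cases}
\end{equation}
The first line is the optimal rate for regression on $d$ exogenous variables (Stone, 1982). Thus the endogeneity of the lags costs nothing in rate, and feedback makes the problem easier than regression. The first two directions of feedback remove one dimension each, the third removes a logarithm, and further directions remove nothing.

The pattern has a short explanation. The determinant involves $\nabla m$. A perturbation of $m$ with frequency $k\in\mathbb{Z}^d$ therefore carries information of order $n(1+k_1^2+\dots+k_r^2)$, where the first $r$ coordinates are the directions of feedback. The total variance up to frequency $K$ is then $T_r(K)/n$, where
\begin{equation}\label{eq:T}
T_r(K)=\sum_{k\in\{1,\dots,K\}^d}\frac{1}{1+k_1^2+\dots+k_r^2}.
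\end{equation}
This sum has order $K^d$, $K^{d-1}$, $K^{d-2}\log K$ and $K^{d-2}$ in the four cases. Balancing the variance against the squared bias $K^{-2s}$ gives (\ref{eq:rate}). A proof has to deal with a single dependent sample, an unknown shock distribution, and directions of feedback that depend on $m$ and vary from point to point.

Earlier work on nonlinear SAR models treats parametric specifications (Xu and Lee, 2015), or uses instrumental variables to estimate or test an unknown function (Jenish, 2016; Hoshino, 2022; Gupta, Lee and Rossi, 2024). Nonparametric instrumental regression is ill-posed, and its minimax rates are slower than those of regression (Hall and Horowitz, 2005; Chen and Reiss, 2011). That literature needs weaker conditions on the shocks than we do, and the difference in rates reflects our use of the complete system with independent shocks. Hayes and Levin (2024) study minimax rates in the linear model. Closest in spirit are Matzkin (2008, 2015), who identifies and estimates simultaneous equations from the density of the responses, and Horowitz (1996), who estimates an unknown transformation of a scalar response at the root-$n$ rate. We are not aware of published work that obtains the dependence on $d$ and $r$ in (\ref{eq:rate}).

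The results require bounded degrees and influence, a separation condition on peer groups, a contractive $m$ that is affine outside a cube, smoothness $s\ge 2d+3$, and independent and identically distributed (iid) pairs $(z_i,v_i)$ with a regular shock density and a monotone relation between $z_i$ and $v_i$. Section \ref{sec:est} defines the feedback matrix and the estimator. Section \ref{sec:theory} states these conditions and the theorems. Section \ref{sec:ex} works out examples, and Section \ref{sec:con} concludes. The proofs are in the supplementary material that follows.

\section{Feedback and Estimation}\label{sec:est}

Fix $d\geq1$, an integer $s\geq 2d+3$, constants $L>0$ and $B>1$, and positive numbers $\rho_1,\dots,\rho_d$ with sum $\rho<1$. Let $\mU_0=[-L,L]^d$ and $\mU=[-L-1,L+1]^d$, and write $\|\cdot\|$ for the norm of $L^2(\mU)$. Let $\mM$ be the set of functions $m(u)=b_0+\lambda^\top u+m^\circ(u)$ such that $m^\circ$ vanishes outside $\mU_0$ and
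\[
\|m^\circ\|_{H^s(\R^d)}\leq B,\qquad \sup_u|\partial_l m(u)|\leq\rho_l\ \ (l=1,\dots,d),\qquad \int_{\mU}m=0 .
\]
The last condition fixes the constant that $m$ shares with $v_i$. Let $\mF$ be the set of positive $C^2$ densities with
\[
|f'(t)|\leq B(1+|t|)f(t),\qquad |f''(t)|\leq B(1+t^2)f(t),\qquad \int|t|^{d+5}f(t)\,dt\leq B .
\]
We write $F$ for the distribution function of $f$, $\|\cdot\|_1$ for the norm of $L^1(\R)$, and $\theta=(m,f)$. The parameter set $\Theta=\mM\times\mF$ is convex.

Since $\rho<1$, system (\ref{eq:model}) has a unique solution. If the shocks are iid with density $f$, then $y$ has density
\begin{equation}\label{eq:dens}
p(y)=\det\{S(y)\}\prod_{i=1}^n f\{y_i-m(u_i)\},\qquad S(y)=I_n-\sum_{l=1}^d{\rm diag}\{\partial_lm(u_i)\}_{i\le n}\,W_l .
\end{equation}
Let $R=S^{-1}$, and let $c_{ik}=\partial u_i/\partial v_k\in\R^d$, whose $l$-th coordinate is $(W_lR)_{ik}$. With $p_{i,\theta}$ denoting the density of $u_i$, define
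\[
a_{i,\theta}(u)=p_{i,\theta}(u)\,\E_\theta[c_{ii}\mid u_i=u],\qquad
\Gamma_\theta(u)=\frac1n\sum_{i=1}^n a_{i,\theta}(u)a_{i,\theta}(u)^\top .
\]
We call $\Gamma_\theta$ the feedback matrix. Let $\eig_r$ denote the $r$-th largest eigenvalue. For $\kappa>0$, we say that $\theta$ has feedback of rank at least $r$ if
\begin{equation}\label{eq:rank}
\eig_r\{\Gamma_\theta(u)\}\geq\kappa\quad\text{for all }u\in\mU .
\end{equation}
There is no restriction when $r=0$. In the linear model, $c_{ii}$ is a constant vector $\gamma_i(\lambda)$, whose $l$-th coordinate is the $i$-th diagonal entry of $W_l(I_n-\sum_j\lambda_jW_j)^{-1}$. We show below that $p_{i,\theta}$ is bounded above and below on $\mU$. The eigenvalues of $\Gamma_\theta(u)$ are then comparable to those of
\[
G_n(\lambda)=\frac1n\sum_{i=1}^n\gamma_i(\lambda)\gamma_i(\lambda)^\top .
\]

The estimator draws on two sources of information. The first is the conditional law of the covariates given $y$. The map from $v$ to $y$ is one-to-one, so $\E[z_i\mid y]=\E[z_i\mid v_i]$ is a function of the residual $y_i-m(u_i)$. This is a single-index regression and contains no determinant. For a set $\mI$ of units, we use the rank criterion of Han (1987) and Cavanagh and Sherman (1998), in the form
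\[
U_{\mI}(m)=n^{-2}\sum_{i,k\in\mI}z_i\,1\{y_i-m(u_i)>y_k-m(u_k)\}.
\]
Fix a finite $n^{-1/2}$-net $\mM_n\subset\mM$ with $\log|\mM_n|\leq Cn^{d/(2s)}$ (Birman and Solomjak, 1967). Given $\mS\subset\mM$ and $\epsilon>0$, take the points of $\mM_n$ within distance $n^{-1/2}$ of some element of $\mS$, and thin them in a fixed order to a maximal $\epsilon$-separated set. Let ${\rm Rank}(\mS,\epsilon,\mI)$ be a maximizer of $U_{\mI}$ over this set.

The second source is the distribution of the lags, which we use to reduce $\mS$ before maximizing. Let $\delta=\delta_{n,r}$ and $K=\lceil\delta^{-1/s}\rceil$, so that $n\delta^2\asymp T_r(K)$. Identify opposite faces of $\mU$ to form a torus, and let $\mathbb{T}_K$ be the real trigonometric polynomials with frequencies $|k|\leq2K$. Fix a smooth even function $\varpi:\R^d\to[0,1]$ that equals one for $|k|\leq1$ and zero for $|k|\geq2$. Let $\Pi$ multiply the $k$-th Fourier coefficient by $\varpi(k/K)$, and let $\mathcal{K}$ be its convolution kernel.

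Next choose finitely many pairs $(\theta_j,u^j)\in\Theta\times\mU$ such that every $(\theta,u)$ has an index $j$ with $\max_i|a_{i,\theta}(u)-a_{i,\theta_j}(u^j)|\leq\eta$, where $\eta$ is a small constant. The number of pairs can be taken independent of $n$; see Section \ref{s:upper}. Let $\omega_i\in\R^q$ stack the vectors $a_{i,\theta_j}(u^j)$, followed by $d$ zeros. These weights depend on the network but not on $y$ or $z$. Take a smooth $\chi:\mU\to[0,1]$ that equals one on $\mU_0$ and zero near the boundary of $\mU$, and define the periodic $q\times d$ matrix field
\begin{equation}\label{eq:A}
A_\theta(u)=\frac{\chi(u)}n\sum_{i=1}^n\omega_i\,a_{i,\theta}(u)^\top+\{1-\chi(u)\}\begin{pmatrix}0\\ I_d\end{pmatrix}.
\end{equation}
Let $\mA_\theta:\mathbb{T}_K\to L^2(\mU;\R^q)$ be the map $\phi\mapsto A_\theta\nabla\phi$. For a constant $\mu\geq1$, let $\mR_\theta=(\mu+\mA_\theta^*\mA_\theta)^{-1}\mA_\theta^*$ be its regularized inverse. Finally, let
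\[
\hat\varrho(u)=\frac1n\sum_{i=1}^n\omega_i\,1\{u_i\in\mU_0\}\,\mathcal{K}(u-u_i),\qquad \varrho_\theta=\E_\theta\hat\varrho ,
\]
and let $\hat F_m$ be the empirical distribution function of the residuals $y_i-m(u_i)$.

Split the units into two fixed halves $\mI_1$ and $\mI_2$. With constants $C_0,C_1,C_2$, the estimator has three steps.
\begin{itemize}
\item[(I)] Compute the pilot $\tilde m={\rm Rank}(\mM,C_0\delta_{n,0},\mI_1)$. Choose $\tilde f\in\mF$ that minimizes $\|F-\hat F_{\tilde m}\|_1$ up to $n^{-1/2}$, and put $\tilde\theta=(\tilde m,\tilde f)$.
\item[(II)] Let $\mS$ consist of those $m\in\mM$ for which some $\theta=(m,f)\in\Theta$ satisfies
\begin{equation}\label{eq:screen}
\|m-\tilde m\|\leq C_1\delta_{n,0},\quad \|F-\hat F_m\|_1\leq C_1n^{-1/2},\quad \|\mR_{\tilde\theta}(\hat\varrho-\varrho_\theta)\|\leq C_1\delta .
\end{equation}
\item[(III)] Put $\hat m={\rm Rank}(\mS,C_2\delta,\mI_2)$. If $r=0$ or $\mS$ is empty, put $\hat m=\tilde m$.
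\end{itemize}
A function in $\mM$ has about $K^d$ free coefficients at accuracy $\delta$. Step (II) leaves only about $T_r(K)$ of them to be determined in Step (III).

\section{Theoretical Results}\label{sec:theory}

We say that $j$ is a peer of $k$ if $w_{l,kj}>0$ for some $l$.

\begin{as}\label{as:1}
(i) Each $W_l$ has nonnegative entries, zero diagonal, unit row sums, and at most $B$ nonzero entries in each row and column. (ii) With $\bar W=\sum_l\rho_lW_l$, the column sums of $\bar R=(I_n-\bar W)^{-1}$ are at most $B$. (iii) For all $i\neq k$ and all $l$, there is a unit $j$ with $w_{l,ij}\geq1/B$ and $w_{l',ij}=0$ for $l'\neq l$, which is neither $k$ nor a peer of $k$.
\end{as}

Part (ii) is a version of the usual bound on column sums (Lee, 2004). It holds with $B\ge(1-\rho)^{-1}$ when the $W_l$ are doubly stochastic. Part (iii) says that each lag of a unit can be moved without moving its other lags, or the response and lags of any one other unit.

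\begin{as}\label{as:2}
The pairs $(z_i,v_i)$ are iid and independent of the weights matrices. The function $m$ lies in $\mM$. The density $f$ of $v_i$ lies in $\mF$ and satisfies the Poincar\'e inequality $\Var\,\phi(v_i)\leq B\,\E\phi'(v_i)^2$.
\end{as}

For large enough $B$, the conditions on $f$ cover normal and logistic densities and finite normal mixtures. The weights matrices may have any joint distribution under which Assumption \ref{as:1} holds almost surely. We condition on them throughout, and every constant below is uniform over their realizations.

\begin{as}\label{as:3}
The function $h(t)=\E[z_i\mid v_i=t]$ is nondecreasing and $B$-Lipschitz, and its slope on $[0,1]$ is at least $1/B$. The variable $e_i=z_i-h(v_i)$ satisfies $\E[\exp(te_i)\mid v_i]\leq\exp(Bt^2)$ for all $t$.
\end{as}

This assumption takes the place of instrument relevance. The function $h$ is unknown, and $z_i$ may be a binary treatment. Any fixed interval could replace $[0,1]$. Our reference case is
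\begin{equation}\label{eq:gauss}
v_i=z_i+\varepsilon_i,\qquad z_i\text{ and }\varepsilon_i\text{ independent }N(0,1),
\end{equation}
and we take $B$ large enough to include it. Let $\mP_r(\kappa)$ be the set of models that satisfy Assumptions \ref{as:2} and \ref{as:3} and condition (\ref{eq:rank}).

\subsection{Distribution of the Spatial Lags}

The first theorem describes how the density of a lag vector responds to a change of parameter, and how accurately such densities can be observed in one network.

\begin{tm}\label{tm:1}
Under Assumption \ref{as:1}, the functions $a_{i,\theta}$ are bounded and Lipschitz, uniformly in $n$, $i$ and $\theta\in\Theta$. For $\theta_0,\theta_1\in\Theta$, let $g=m_1-m_0$, and let $\bar a_i$ be the average of $a_{i,\theta}$ over the segment from $\theta_0$ to $\theta_1$. Then

(i) $\|p_{i,\theta_1}-p_{i,\theta_0}+\bar a_i^\top\nabla g\|\leq C(\|g\|+\|F_1-F_0\|_1)$;

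(ii) $\|a_{i,\theta_1}-a_{i,\theta_0}\|\leq C(\|g\|+\|\nabla g\|+\|F_1-F_0\|_1)$.

\noindent If Assumption \ref{as:2} also holds, then

(iii) $\Var\{\sum_i\alpha_i\psi(u_i)\}\leq Cn\int\psi^2$ for all $\psi\in L^2(\R^d)$ and all constants $|\alpha_i|\leq1$.
\end{tm}

By (i), the density of $u_i$ reveals the derivative of $g$ along the direction of feedback, and the error involves no derivative of $g$. By (iii), the sampling error is no larger in order than for independent data, however rough $\psi$ is. The next theorem counts the degrees of freedom that such derivatives leave undetermined.

\begin{tm}\label{tm:2}
Let $A$ be a bounded Lipschitz $q\times d$ matrix field on the torus whose $r$-th singular value is bounded away from zero, where $r\ge1$. Let $\mA\phi=A\nabla\phi$ on $\mathbb{T}_K$. Then $\tr\{(1+\mA^*\mA)^{-1}\}\leq CT_r(K)$ for $K\geq2$, where $C$ depends only on $d$, $q$, $L$ and the three bounds on $A$.
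\end{tm}

\subsection{Rate of Convergence of the Estimator}

Theorems \ref{tm:1} and \ref{tm:2} lead to the upper bound.

\begin{tm}\label{tm:3}
Let $r\in\{0,\dots,d\}$, $\kappa>0$ and $\alpha\in(0,1)$. There are tuning constants $\eta,\mu,C_0,C_1,C_2$ and constants $C,n_0$ such that, for all $n\geq n_0$ and all networks satisfying Assumption \ref{as:1},
\[
\sup_{\mP_r(\kappa)}\P\big(\|\hat m-m\|>C\delta_{n,r}\big)\leq\alpha .
\]
\end{tm}

The function $m$ need not be close to linear, and neither $f$ nor $h$ is known. The tuning constants depend on $\alpha$ and on the constants that define the class.

\subsection{Minimax Optimality}

The lower bound holds even when the law of $(z_i,v_i)$ is known and $m$ is close to a given linear function.

\begin{tm}\label{tm:4}
Suppose that Assumption \ref{as:1} and (\ref{eq:gauss}) hold. Fix $\lambda$ with $|\lambda_l|<\rho_l$ for all $l$. Suppose that $r=d$ or $\eig_{r+1}\{G_n(\lambda)\}\leq n^{-1/s}$. There are constants $c,C>0$ such that, for all large $n$, every estimator $\check m$ satisfies
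\[
\P\big(\|\check m-m\|\geq c\,\delta_{n,r}\big)\geq c
\]
for some $m\in\mM$ with $\sup_u|\nabla m(u)-\lambda|\leq C\delta_{n,r}^{1/s}$.
\end{tm}

The choice $r=d$ is always available. Hence no network satisfying Assumption \ref{as:1} removes more than two dimensions, and none allows the root-$n$ rate when $d\geq2$. Combining the two bounds gives the main result.

\begin{cy}\label{cy:1}
Let Assumption \ref{as:1} hold, and fix $\lambda$ with $|\lambda_l|<\rho_l$ for all $l$. If $r\ge1$, suppose that $\eig_r\{G_n(\lambda)\}$ is bounded away from zero. If $r<\min(d,3)$, suppose that $\eig_{r+1}\{G_n(\lambda)\}\leq n^{-1/s}$. Then, for every sufficiently small $\kappa>0$, the minimax rate in probability for estimating $m$ over $\mP_r(\kappa)$ is $\delta_{n,r}$.
\end{cy}

The role of the determinant is plain in case (\ref{eq:gauss}). Given $y$, the $z_i$ are independent normal variables with means $\{y_i-m(u_i)\}/2$. This conditional likelihood is that of an ordinary regression on $d$ variables. In the full likelihood, the score in a direction $\phi$ is
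\begin{equation}\label{eq:score}
\sum_{i=1}^n\varepsilon_i\phi(u_i)-\sum_{i=1}^nc_{ii}^\top\nabla\phi(u_i).
\end{equation}
The term in $\nabla\phi$ is the derivative of the log-determinant in (\ref{eq:dens}), and it is the source of the faster rates.

\section{Examples}\label{sec:ex}

In this section we consider strategic complements. Fix $0<\kappa'<\min_l\rho_l$, and let $\mM^+$ be the set of $m\in\mM$ with $\partial_lm\geq\kappa'$ for all $l$. Assumptions \ref{as:2} and \ref{as:3} are maintained. If $\kappa'<\lambda_l<\rho_l$, the functions in Theorem \ref{tm:4} lie in $\mM^+$ for large $n$.

\textbf{Mutual links.} Let Assumption \ref{as:1} hold, and suppose that at least $n/B$ units have a reciprocated link with weight at least $1/B$ in each direction. For $m\in\mM^+$ we have $R\geq I_n-S\geq0$ entrywise. For each such unit, a fixed coordinate of $c_{ii}$ is therefore at least $\kappa'/B^2$. Since $p_{i,\theta}$ is bounded below on $\mU$ (Lemma \ref{la:minor}), so is the trace of $\Gamma_\theta(u)$. Thus (\ref{eq:rank}) holds with $r=1$ for some $\kappa>0$, and at least one dimension is removed over all of $\mM^+$.

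\textbf{A homogeneous lattice.} Let the units form the periodic lattice $(\mathbb{Z}/N\mathbb{Z})^d$ with $N\geq7$. Let $W_l$ average the two neighbors at offsets $\pm1$ along axis $l$. The matrices are doubly stochastic. No unit $k\neq i$ has both of these neighbors of $i$ among itself and its peers, so Assumption \ref{as:1} holds for large $B$. All the vectors $\gamma_i(\lambda)$ coincide, so $G_n(\lambda)$ has rank one. The minimax rate over $\mM^+$ is exactly $n^{-s/(2s+d-1)}$.

\textbf{Regions with different mutual links.} Take $r\leq d$ disjoint copies of the lattice. In copy $j$, keep $W_j$ as above, but let each other $W_l$ average the units at offsets $+1$ and $+3$ along axis $l$. Assumption \ref{as:1} holds for the same reason. A closed walk in copy $j$ that uses a link of another type must go around the lattice. Hence the $j$-th coordinate of $c_{ii}$ is at least $\kappa'/2$, and the others are $O(\rho^{N/3})$. Theorems \ref{tm:3} and \ref{tm:4} show that the minimax rate over $\mM^+$ is $\delta_{n,r}$. A single lattice with only one-sided lags gives $r=0$. Every case of (\ref{eq:rate}) therefore occurs.

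For $d=2$, the lattice in which all links are mutual has rate $n^{-s/(2s+1)}$. The network with two regions has half as many mutual links, yet its rate is $\sqrt{\log n/n}$. The second dimension is removed by variation in the direction of feedback across units.

\section{Conclusion}\label{sec:con}

Discarding the determinant changes only the asymptotic variance in the linear setting of Liang and Zou (2023). Under the conditions of this paper, its nonlinear counterpart is worth up to two dimensions, and the rank of the feedback matrix determines how many. Several questions remain open. Our estimator searches a large set and uses the constants of the class, so it establishes the optimal rate without providing a scalable or adaptive procedure. We have not tried to find the least smoothness for which (\ref{eq:rate}) holds. We also do not cover unbounded degrees, spatially dependent regressors, or functions that remain nonlinear in the tails.

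\appendix
\renewcommand{\thesection}{S.\arabic{section}}
\section*{Supplementary Material}

The constants $c,C>0$ may change from line to line and never depend on $n$, the network or $\theta$. The symbol $Q$ denotes a nonnegative $n\times n$ matrix that depends only on the network and has row and column sums at most $C$. It may also change from line to line. We write $b\sim i$ if $b$ is within distance four of $i$ in the undirected graph of all links. There are at most $C$ such units. Put $\Xi_i=1+\sum_{b\sim i}v_b^2$ and $D_j=\partial/\partial y_j$. The symbols $\partial_l$ and $\nabla$ refer to $u\in\R^d$.

\section{Preliminary Lemmas}

By Sobolev embedding, the first three derivatives of $m\in\mM$ are continuous and uniformly bounded. Let $g$ be a difference of two elements of $\mM$, with nonlinear part $g^\circ$. Since $g$ is affine on $\mU\setminus\mU_0$, its affine coefficients and $\|g^\circ\|$ are at most $C\|g\|$. The Gagliardo--Nirenberg inequalities then give
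\begin{equation}\label{eq:GN}
\sup_{\mU}|g|\leq C\|g\|^{1-d/(2s)},\qquad \|\nabla g\|\leq C\|g\|^{1-1/s}.
\end{equation}
The densities in $\mF$ are uniformly bounded, because $f\le\int|f'|$. They are uniformly bounded below on each compact interval, by the moment bound and the bound on $f'/f$.

The Neumann series gives $|R|\leq\bar R$ entrywise. It also gives $|y_i|\leq\sum_k\bar R_{ik}(|v_k|+C)$, so $\E y_i^2\leq C$. The matrices $D_jS$ and $D_jD_{j'}S$ are dominated entrywise by $C\bar W$. Their nonzero entries have both indices $\sim j$, and the second matrix vanishes unless $j\sim j'$. From $D_jR=-R(D_jS)R$ and $D_j\log\det S=\tr(RD_jS)$ we obtain
\begin{equation}\label{eq:der}
\begin{gathered}
|c_{ik}|+|D_jc_{ik}|+|D_jD_{j'}c_{ik}|\leq Q_{ik},\qquad |D_j\log\det S|\leq C,\\
|D_j\log p|\leq C\,\Xi_j^{1/2},\qquad |D_jD_{j'}\log p|\leq Q_{jj'}\,\Xi_j .
\end{gathered}
\end{equation}
In the last bound, the only term that is present for distant $j$ and $j'$ is $\tr\{R(D_{j'}S)R(D_jS)\}$. Its absolute value is at most $C\sum_{b\sim j,\,b'\sim j'}\bar R_{bb'}$.

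For $i\neq k$, let $\mX^{ik}_l=w_{l,ij}^{-1}D_j$, with $j$ as in Assumption \ref{as:1}(iii). Define $\mX^{ii}_l$ as any one of these derivatives, taken with $v_i$ rather than $y_i$ held fixed. That is, $\mX^{ii}_l=w_{l,ij}^{-1}D_j+\partial_lm(u_i)D_i$. Replacing the coordinate $y_i$ by $v_i$ has unit Jacobian. For all $i$ and $k$,
\[
\mX^{ik}_l\phi(u_i)=\partial_l\phi(u_i),\qquad \mX^{ik}_lv_k=0,\qquad |\mX^{ik}_l\log p|\leq C\Big(1+\sum_{b\sim i,\,b\neq k}|v_b|\Big).
\]
For $k\neq i$ we also have $\mX^{ik}_lu_k=0$. Integration by parts in one coordinate gives, for $\phi\in C^1_c(\R^d)$,
\begin{equation}\label{eq:ibp}
\E[\partial_l\phi(u_i)\Psi]=-\E\big[\phi(u_i)\{\mX^{ik}_l\Psi+\Psi\,\mX^{ik}_l\log p\}\big].
\end{equation}
Here $\Psi$ needs to be differentiable only in that coordinate, so it may contain any integrable function of $v_k$ as a factor. The next lemma uses a standard argument from Malliavin calculus.

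\begin{la}\label{la:dens}
Let $\theta\in\Theta$. For all units $i,k$ and $b\neq k$, and all measurable $\phi,\beta\geq0$,
\[
\E[\phi(u_i)\beta(v_k)(1+v_b^4)]\leq C\,\E\beta(v_k)\int\phi .
\]
\end{la}

\begin{proof}
We may assume that $0<\E\beta(v_k)<\infty$. Let $\P^*$ have density proportional to $\beta(v_k)(1+v_b^4)$ with respect to $\P$. The normalizing constant is at most $C\E\beta(v_k)$, and the shocks remain independent. By (\ref{eq:ibp}), $\E^*\nabla\phi(u_i)=\E^*[\phi(u_i)H]$ for $\phi\in C_c^1$, where $|H|\leq C(1+\sum_{b'\sim i,\,b'\neq k}|v_{b'}|)$. The moment bound in $\mF$ gives $\E^*|H|^{d+1}\leq C$.

The distributional gradient of the $\P^*$-law of $u_i$ is thus a finite measure, with density $-\E^*[H\mid u_i]$ relative to that law. So the law has a Lebesgue density $p^*\in W^{1,1}$, and $\int|\nabla p^*/p^*|^{d+1}p^*\leq C$ by Jensen's inequality. This says that $(p^*)^{1/(d+1)}$ has norm at most $C$ in $W^{1,d+1}(\R^d)$. Morrey's inequality gives $p^*\leq C$.
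\end{proof}

Taking $\beta=1$ shows that $\E[\phi(u_i)(1+v_b^4)]\leq C\int\phi$ for every $b$. In particular $p_{i,\theta}\leq C$. For a difference $g$ of elements of $\mM$, we also get
\begin{equation}\label{eq:Eg}
\E g(u_k)^2\leq C\|g\|^2,\qquad \E|\nabla g(u_k)|^2\leq C\|\nabla g\|^2 .
\end{equation}

\begin{la}\label{la:minor}
Let $\theta\in\Theta$. (i) We have $p_{i,\theta}\geq c$ on $\mU$. (ii) Let $\alpha>0$, and let $\mI$ be a fixed set of at least $n/3$ units. On an enlarged probability space there is a random $J^*\subset\mI$ such that, given $J^*$, the pairs $(v_i,u_i)$, $i\in J^*$, are iid uniform on $[0,1]\times\mU$. For large $n$, $\P(|J^*|\geq c_\alpha n)\geq1-\alpha$, where $c_\alpha>0$.
\end{la}

\begin{proof}
Let the block $\mathcal{B}_i$ consist of $i$ and, for each $l$, one unit $j$ from Assumption \ref{as:1}(iii). Call it good if all responses outside it and within distance three of $i$ are at most $M$ in absolute value. This fails with probability at most $C/M^2$.

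Fix the responses outside $\mathcal{B}_i$. Varying those inside changes at most $C$ rows of $S$. Changing row $k$ by a vector $\Delta$ multiplies the determinant by $1+\sum_j\Delta_jR_{jk}\leq C$, and the same holds for the reverse change. So $\det S$ varies by a bounded factor. The conditional density of the block is therefore within a constant factor of the normalized product of those $f(v_k)$ that depend on it. There are at most $C$ such factors.

The integral of this product is at most $C$. Indeed, $f$ is bounded, and the map from the responses of the block to its shocks is the identity minus a $\rho$-contraction in the maximum norm. If the block is good and $(v_i,u_i)\in[0,1]\times\mU$, all the shocks in the product are bounded, so the product is at least some $c_M>0$. The responses of the block map bijectively to $(v_i,u_i)$, with constant Jacobian of absolute value at most one. Hence, for a good block, $(v_i,u_i)$ has conditional density at least $c_M$ on $[0,1]\times\mU$, after reducing $c_M$. A large $M$ gives (i).

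For (ii), choose $cn$ units of $\mI$ at mutual distance at least five, and condition on the responses outside their blocks. This determines which blocks are good. For large $M$, at least half are good with probability at least $1-\alpha/2$. Reveal the good blocks in turn. The density bound survives averaging over the unrevealed blocks. So, given the past, the law of the next $(v_i,u_i)$ is a mixture in which the uniform law has a fixed positive weight. Attach an indicator of the mixture component, as in Doeblin's coupling, and let $J^*$ collect the units drawn from the uniform component. The indicators are iid, and the selected values are iid uniform and independent of the indicators. The law of large numbers completes the proof.
\end{proof}

\section{Proof of Theorem \ref{tm:1}}

The function $a_{i,\theta}$ is bounded because $c_{ii}$ and $p_{i,\theta}$ are. By (\ref{eq:der}), (\ref{eq:ibp}) and Lemma \ref{la:dens},
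\[
\Big|\int a_{i,\theta}\,\partial_l\phi\Big|=\big|\E[c_{ii}\partial_l\phi(u_i)]\big|\leq C\int|\phi| ,
\]
so $a_{i,\theta}$ has a Lipschitz version.

\textit{Parts (i) and (ii).} Let $\theta_t=(1-t)\theta_0+t\theta_1$, and regard $y$ as a function of $(t,v)$. Put $\dot v_k=-(F_1-F_0)(v_k)/f_t(v_k)$, so that $\E_t|\dot v_k|=\|F_1-F_0\|_1$. For a function $Z(t,v)$, write $\dot Z=\partial Z/\partial t+\sum_k\dot v_k\,\partial Z/\partial v_k$. Differentiating (\ref{eq:model}) gives
\[
\dot u_i=\sum_kc_{ik}\{g(u_k)+\dot v_k\}.
\]
Let $Z=\phi(u_i)\Psi$, where $\phi$ is $C^1$ with compact support in the interior of $\mU$, and $\Psi$ is either one or a coordinate of $c_{ii}$. Then $Z$ and its $v$-derivatives are bounded, and $\partial Z/\partial t$ grows at most linearly in $v$. Differentiating the product density and integrating by parts in each $v_k$ gives $d\,\E_tZ/dt=\E_t\dot Z$. That is,
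\begin{equation}\label{eq:four}
\begin{split}
\frac{d}{dt}\E_tZ={}&\E_t[g(u_i)\Psi c_{ii}^\top\nabla\phi(u_i)]+\sum_{k\neq i}\E_t[g(u_k)\Psi c_{ik}^\top\nabla\phi(u_i)]\\
&+\sum_k\E_t[\dot v_k\Psi c_{ik}^\top\nabla\phi(u_i)]+\E_t[\phi(u_i)\dot\Psi].
\end{split}
\end{equation}
Apply (\ref{eq:ibp}) with $\mX^{ik}_l$ to the $k$-th term of each sum. The factors $g(u_k)$ and $\dot v_k$ are not differentiated. By (\ref{eq:der}), the two terms together are bounded by
\[
Q_{ik}\,\E_t\Big[|\phi(u_i)|\{|g(u_k)|+|\dot v_k|\}\Big(1+\sum_{b\sim i,\,b\neq k}|v_b|\Big)\Big].
\]
For the part with $g$, use the Cauchy--Schwarz inequality, Lemma \ref{la:dens} and (\ref{eq:Eg}). For the other part, use the Cauchy--Schwarz inequality with weight $|\dot v_k|$, and Lemma \ref{la:dens} with $\beta(v_k)=|\dot v_k|$. Summing over $k$, the two sums in (\ref{eq:four}) are at most $C\|\phi\|(\|g\|+\|F_1-F_0\|_1)$ in absolute value.

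If $\Psi=1$, the last term of (\ref{eq:four}) vanishes, and the first equals
\[
\int g\,a_{i,\theta_t}^\top\nabla\phi=-\int\phi\,\big(a_{i,\theta_t}^\top\nabla g+g\,\dv a_{i,\theta_t}\big).
\]
The divergence is bounded. Integrating over $t$ and taking the supremum over $\|\phi\|\leq1$ proves (i).

Now let $\Psi$ be a coordinate of $c_{ii}$. By (\ref{eq:ibp}) and Lemma \ref{la:dens}, the first term is at most $C\|\phi\|(\|g\|+\|\nabla g\|)$. Row $j$ of $\dot S$ is dominated by $C\{|\nabla g(u_j)|+|\dot u_j|\}$ times row $j$ of $\bar W$, and $\dot R=-R\dot SR$. Therefore
\[
|\dot\Psi|\leq\sum_kQ_{ik}\{|\nabla g(u_k)|+|g(u_k)|+|\dot v_k|\}.
\]
The same two Cauchy--Schwarz bounds control the last term, and (ii) follows.

\textit{Part (iii).} For a vector field $V$ on $\R^n$ with Jacobian matrix $DV$, let $\mathcal{D}V=\tr(DV)+V^\top D\log p$. The identity behind score matching is $\E[Z\,\mathcal{D}V]=-\E[V^\top DZ]$. Apply it with $Z=\mathcal{D}V$, and then with $Z=1$ and the field $(DV)V$. This gives the classical formula
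\begin{equation}\label{eq:iso}
\E(\mathcal{D}V)^2=\E\big[\tr\{(DV)^2\}-V^\top(D^2\log p)V\big].
\end{equation}
The integrations by parts are valid when $V$ and its first two derivatives are bounded.

Since $p_{i,\theta}\leq C$, it suffices to treat $\psi\in C_c^\infty$. Let $\psi_0$ be the Schwartz function with $\psi_0-\sum_l\partial_l^2\psi_0=\psi$. By the Fourier transform, $\|\psi_0\|_{H^2}^2\leq C\int\psi^2$. For each $(i,l)$, fix a unit $j(i,l)$ from Assumption \ref{as:1}(iii), and set
\[
V_j=-\sum_{(i,l):\,j(i,l)=j}\alpha_i\,w_{l,ij}^{-1}\,\partial_l\psi_0(u_i).
\]
Then $\tr(DV)=-\sum_{i,l}\alpha_i\partial_l^2\psi_0(u_i)$, and hence
\[
\sum_i\alpha_i\psi(u_i)=\mathcal{D}V+Y,\qquad Y=\sum_i\alpha_i\psi_0(u_i)-V^\top D\log p .
\]
The matrix $DV$ has at most $C$ nonzero entries in each row and column. Also $|(D^2\log p)V|^2\leq C\sum_j\Xi_j^2V_j^2$ by (\ref{eq:der}), since $Q$ has bounded spectral norm. It follows that $|DY|^2$ and the absolute value of the integrand in (\ref{eq:iso}) are both at most
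\[
C\sum_i\big\{|\nabla\psi_0(u_i)|^2+|\nabla^2\psi_0(u_i)|^2\big\}\sum_{j\sim i}\Xi_j^2 .
\]
By Lemma \ref{la:dens}, this has expectation at most $Cn\int\psi^2$. The gradient of $Y$ with respect to $v$ is $R^\top DY$, and $R$ has bounded spectral norm. The Poincar\'e inequality extends to product measures with the same constant, so $\Var\,Y\leq C\E|DY|^2$. Together with (\ref{eq:iso}), this proves (iii). \qed

\section{Proof of Theorem \ref{tm:2}}

We count eigenvalues through the volume swept out by flows. This idea goes back to Fefferman and Phong (1983). Only an elementary version is needed here.

Let $\mu_k$ be the eigenvalues of $\mA^*\mA$, and let $N(x)=\#\{k:\mu_k\leq x\}$ for $x\geq1$. Partition the torus into cubes of a small fixed side $\epsilon_0$. For a cube with center $u^0$, let $o_1,\dots,o_r$ be leading left singular vectors of $A(u^0)$, and put $X_j(u)=A(u)^\top o_j$. These fields are Lipschitz and satisfy $|X_j^\top\nabla\phi|\leq|A\nabla\phi|$. The vectors $X_j(u^0)$ are orthogonal and have length at least $c$.

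For $t\in[0,\ell]^r$ with $\ell\leq\epsilon_0$, let $\Phi_t$ follow $X_1$ for time $t_1$, then $X_2$ for time $t_2$, and so on. Each flow is the identity plus a map with Lipschitz constant at most $C\ell$. This has two consequences when $\epsilon_0$ is small. First, composition with a flow changes $L^2$ norms by a bounded factor, so telescoping gives
\[
\|\phi\circ\Phi_t-\phi\|\leq C\ell\|A\nabla\phi\|.
\]
Second, for $u$ in the cube, changing $t_j$ by $\tau$ changes $\Phi_t(u)$ by $\tau\{X_j(u^0)+O(\epsilon_0)\}$. Hence $|\Phi_t(u)-\Phi_{t'}(u)|\geq c|t-t'|$.

Let $\mathcal{T}\phi(u)$ be the average of $\phi\{\Phi_t(u)+w\}$ over $t\in[0,\ell]^r$ and $|w|\leq b$, using the fields of the cube that contains $u$. Since $\|\nabla\phi\|\leq CK\|\phi\|$ on $\mathbb{T}_K$, the first consequence gives
\[
\|\mathcal{T}\phi-\phi\|\leq C(\ell\|\mA\phi\|+bK\|\phi\|).
\]
Take $\ell=\epsilon_1x^{-1/2}$ and $b=\epsilon_1/K$, with $\epsilon_1$ a small constant. Every unit eigenfunction $\phi$ with eigenvalue at most $x$ then has $\|\mathcal{T}\phi\|\geq1/2$. So $N(x)$ is at most four times the squared Hilbert--Schmidt norm of $\mathcal{T}$.

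The kernel of $\mathcal{T}$ is a probability density in its second argument. By the second consequence, it is at most $Cb^{-d}(b/\ell)^r$. The squared Hilbert--Schmidt norm obeys the same bound. Since also $\dim\mathbb{T}_K\leq CK^d$, we get
\[
N(x)\leq C\min\{K^{d-r}x^{r/2},\,K^d\}.
\]
Finally,
\[
\sum_k\frac1{1+\mu_k}\leq2\sum_{j\geq0}2^{-j}N(2^j)\leq CK^{d-r}\sum_{j\ge0:\,2^j\leq K^2}2^{j(r/2-1)}+CK^{d-2}\leq CT_r(K).
\]
\qed

\section{The Rank Step}

From here through Section \ref{s:upper}, $\theta_0=(m_0,f_0)$ is the true parameter and Assumptions \ref{as:1}--\ref{as:3} hold. ``With high probability'' means with probability at least $1-\alpha'$ for all large $n$, where $\alpha'>0$ is arbitrary and the constants may depend on it.

\begin{la}\label{la:emp}
With high probability, $n^{-1}\sum_ig(u_i)^2\leq C(\|g\|^2+n^{-1})$ for all differences $g$ of elements of $\mM$.
\end{la}

\begin{proof}
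The affine part is controlled by $n^{-1}\sum_i|u_i|^2\leq C$, which follows from Markov's inequality. Partition $\mU_0$ into cubes of side $b\asymp n^{-1/(2s)}$. By Lemma \ref{la:dens} and Theorem \ref{tm:1}(iii), the number of $u_i$ in a cube has mean and variance at most $Cnb^d$. By Chebyshev's inequality, all counts are at most $Cnb^d$, except with probability $Cb^{-2d}/n=o(1)$. On each cube $E$, the scaled Sobolev inequality gives
\[
\sup_E(g^\circ)^2\leq Cb^{-d}\big\{\|g^\circ\|_{L^2(E)}^2+b^{2s}\|g^\circ\|_{H^s(E)}^2\big\}.
\]
Summing over the cubes proves the claim.
\end{proof}

The next lemma follows the local entropy method of Le Cam (1973) and Birg\'e (1983).

\begin{la}\label{la:rank}
Let $\delta\geq n^{-1/2}$ and $M\geq1$, and let $\mI$ be a fixed set of at least $n/3$ units. Let $\mS\subset\mM$ be determined by $y$ and $(z_i)_{i\notin\mI}$. Consider the event that $m_0\in\mS$ and that some subspace $\mathbb{V}\subset L^2(\mU)$ of dimension at most $Mn\delta^2$ satisfies
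\begin{equation}\label{eq:cone}
\dist(m_1-m_2,\mathbb{V})\leq\|m_1-m_2\|/4+M\delta\quad\text{for all }m_1,m_2\in\mS .
\end{equation}
With high probability, either this event fails or $\hat m={\rm Rank}(\mS,(4M+10)\delta,\mI)$ satisfies $\|\hat m-m_0\|\leq C\delta$, where $C$ may depend on $M$.
\end{la}

\begin{proof}
For $m\in\mM_n$, put $g=m-m_0$. The residuals $v_i-g(u_i)$ have a joint density, so there are almost surely no ties. Call $(i,k)\in\mI^2$ discordant if $0<v_i-v_k<g(u_i)-g(u_k)$. Then $U_{\mI}(m_0)-U_{\mI}(m)=\Delta(m)+\xi(m)$, where
\[
\Delta(m)=n^{-2}\sum_{\rm discordant}\{h(v_i)-h(v_k)\},\qquad \xi(m)=n^{-2}\sum_{\rm discordant}(e_i-e_k).
\]

\textit{Step 1: lower bound for $\Delta$.} All terms of $\Delta$ are nonnegative. Keep only the pairs in the set $J^*$ of Lemma \ref{la:minor}, and condition on $J^*$ with $|J^*|\geq cn$. By Assumption \ref{as:3}, $\Delta(m)$ is at least $c$ times the U-statistic with kernel
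\[
(v-v')\,1\{0<v-v'<g(u)-g(u')\}
\]
in iid uniform variables. Given $u$ and $u'$, the kernel has mean at least $\min[\{g(u)-g(u')\}_+,1]^2/6$. Since $g$ is bounded on $\mU$ and has integral zero, the overall mean is at least $c\|g\|^2$. By (\ref{eq:GN}), the kernel is at most $C\|g\|^{1-d/(2s)}$.

A U-statistic of order two in $N$ iid variables, with kernel in $[0,b]$ and mean $a$, falls below $a/2$ with probability at most $\exp\{-\lfloor N/2\rfloor a/(8b)\}$. This is the Chernoff bound combined with the averaging argument of Hoeffding (1963, Section 5). For $\|g\|\geq n^{-1/2}$, the exponent is at least $cn^{1/2-d/(4s)}$. This dominates $\log|\mM_n|$ because $2s>3d$. Thus, with high probability,
\begin{equation}\label{eq:low}
\Delta(m)\geq c\|m-m_0\|^2\quad\text{for all }m\in\mM_n\text{ with }\|m-m_0\|\geq n^{-1/2}.
\end{equation}

\textit{Step 2: upper bounds.} Put $\tau_i=|g(u_i)|$ and $N_i=\#\{k:|v_k-v_i|\leq4\tau_i\}$. Since $f_0$ is bounded, the Dvoretzky--Kiefer--Wolfowitz inequality gives $N_i\leq Cn(\tau_i+n^{-1/2})$ for all $i$ and $m$, with high probability. A discordant pair has $|v_i-v_k|\leq2\max(\tau_i,\tau_k)$. By Lemma \ref{la:emp},
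\begin{equation}\label{eq:up}
\Delta(m)\leq Cn^{-2}\sum_i\tau_iN_i\leq C(\|g\|^2+n^{-1}).
\end{equation}
Write $\xi(m)=n^{-2}\sum_{i\in\mI}\nu_ie_i$. Then $|\nu_i|\leq N_i+N_i'$, where $N_i'=\#\{k:|v_i-v_k|\leq2\tau_k\}$. The sum $\sum_i(N_i')^2$ counts triples $(i,k,k')$. If $\tau_k\geq\tau_{k'}$, both $v_i$ and $v_{k'}$ lie within $4\tau_k$ of $v_k$. Hence $\sum_i(N_i')^2\leq2\sum_kN_k^2$, and so $\sum_i\nu_i^2\leq Cn^3(\|g\|^2+n^{-1})$.

The events just described are determined by $y$. Given $y$ and $(z_i)_{i\notin\mI}$, the variables $e_i$, $i\in\mI$, are independent and sub-Gaussian. On those events, the conditional probability of $|\xi(m)|>x$ is therefore at most
\begin{equation}\label{eq:tail}
2\exp\{-cnx^2/(\|g\|^2+n^{-1})\}.
\end{equation}

\textit{Step 3: counting.} Work conditionally, on the event in the lemma, and let $\mathcal{N}$ be the thinned set. It is fixed by the conditioning. If $g$ is a difference of distinct points of $\mathcal{N}$, then (\ref{eq:cone}) gives
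\[
\dist(g,\mathbb{V})\leq\|g\|/4+(M+5/2)\delta\leq\|g\|/2 .
\]
The projections of the points of $\mathcal{N}$ on $\mathbb{V}$ are thus at least $\delta$ apart. By comparison of volumes, at most $\exp\{C(j+1)n\delta^2\}$ points of $\mathcal{N}$ lie within $2^{j+1}\delta$ of $m_0$.

Some $m_*\in\mathcal{N}$ lies within $(4M+11)\delta$ of $m_0$. By (\ref{eq:up}), (\ref{eq:tail}) and the definition of $\hat m$, with high probability
\[
\Delta(\hat m)+\xi(\hat m)\leq\Delta(m_*)+\xi(m_*)\leq C\delta^2 .
\]
Suppose that $2^j\delta<\|\hat m-m_0\|\leq2^{j+1}\delta$ with $j\geq j_0$, where $j_0$ is a large constant. Then (\ref{eq:low}) forces $\xi(\hat m)\leq-c4^j\delta^2$. By (\ref{eq:tail}), the probability that this happens for some $j\geq j_0$ is at most
\[
2\sum_{j\geq j_0}\exp\big[\{C(j+1)-c4^j\}n\delta^2\big].
\]
Since $n\delta^2\geq1$, this is arbitrarily small for large $j_0$.
\end{proof}

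\section{Proof of Theorem \ref{tm:3}}\label{s:upper}

\textit{Step 1: the pilot.} Let $\mathbb{V}$ be spanned by the affine functions and the trigonometric polynomials with frequencies up to $\delta_{n,0}^{-1/s}$. Its dimension is at most $Cn\delta_{n,0}^2$, and every difference of elements of $\mM$ is within $C\delta_{n,0}$ of it. For a suitable $C_0$, Lemma \ref{la:rank} gives $\|\tilde m-m_0\|\leq C\delta_{n,0}$ with high probability. This settles $r=0$. Now let $r\geq1$ and $\delta=\delta_{n,r}$, and note that $\delta\geq n^{-1/2}$.

\textit{Step 2: the weights.} A bounded Lipschitz function $\phi$ on $\mU$ satisfies $\sup|\phi|\leq C\|\phi\|^{2/(d+2)}$. Put
\[
\mathsf{d}(\theta_1,\theta_2)=\|m_1-m_2\|+\|\nabla(m_1-m_2)\|+\|F_1-F_2\|_1 .
\]
Theorem \ref{tm:1}(ii) gives
\begin{equation}\label{eq:mod}
\max_i\sup_{\mU}|a_{i,\theta_1}-a_{i,\theta_2}|\leq C\,\mathsf{d}(\theta_1,\theta_2)^{2/(d+2)} .
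\end{equation}
The set $\Theta$ is totally bounded for $\mathsf{d}$, by the Sobolev and moment bounds. So the pairs $(\theta_j,u^j)$ exist, and their number depends only on $\eta$ and the class.

At each $u$, one $d\times d$ block of $n^{-1}\sum_i\omega_ia_{i,\theta_0}(u)^\top$ is within $C\eta$ of $\Gamma_{\theta_0}(u)$. For small $\eta$, the $r$-th singular value of the whole matrix is therefore at least $\kappa/2$. The two terms in (\ref{eq:A}) occupy different rows. Hence $A_{\theta_0}$ meets the conditions of Theorem \ref{tm:2}.

\textit{Step 3: all relevant fields are close.} We have $\E\|\hat F_{m_0}-F_0\|_1\leq n^{-1/2}\int\{F_0(1-F_0)\}^{1/2}\leq Cn^{-1/2}$. So, for large $C_1$, $\theta_0$ satisfies the first two conditions of (\ref{eq:screen}) with high probability. Moreover $\|\hat F_{m_1}-\hat F_{m_2}\|_1\leq n^{-1}\sum_i|(m_1-m_2)(u_i)|$. By Lemma \ref{la:emp}, any $\theta_1,\theta_2$ that satisfy the second condition have
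\begin{equation}\label{eq:FF}
\|F_1-F_2\|_1\leq C(\|m_1-m_2\|+n^{-1/2}).
\end{equation}
The same bounds give $\|\tilde F-F_0\|_1\leq C\delta_{n,0}$.

Let $\theta$ be $\tilde\theta$, or any convex combination of parameters that satisfy the first two conditions. By (\ref{eq:GN}), $\mathsf{d}(\theta,\theta_0)\leq Cn^{-(s-1)/(2s+d)}$. Now $K\leq Cn^{1/(2s+d-2)}$, and
\[
(s-1)\frac{2s+d-2}{2s+d}>s-2\geq d+2 .
\]
Hence $\mathsf{d}(\theta,\theta_0)=o(K^{-d-2})$. By (\ref{eq:mod}), uniformly over such $\theta$,
\begin{equation}\label{eq:close}
\sup_{\mU}|A_\theta-A_{\theta_0}|=o(K^{-2}),\qquad \|\mA_\theta-\mA_{\theta_0}\|_{\rm op}=o(K^{-1}).
\end{equation}
In particular, Theorem \ref{tm:2} also applies to $A_{\tilde\theta}$.

\textit{Step 4: the true function is retained.} Put $\zeta=\hat\varrho-\varrho_{\theta_0}$. For $\psi\in L^2(\mU;\R^q)$, the inner product $\langle\zeta,\psi\rangle$ is the centered version of $n^{-1}\sum_i\omega_i^\top(1_{\mU_0}\Pi\psi)(u_i)$. By Theorem \ref{tm:1}(iii), $\E\langle\zeta,\psi\rangle^2\leq C\|\psi\|^2/n$. Since $\zeta$ lies in a space of dimension at most $CK^d$, and $T_r(K)\geq cK^{d-2}$,
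\[
\E\|\zeta\|^2\leq CK^d/n\leq CK^2\delta^2 .
\]
With $\mu_k$ denoting the eigenvalues of $\mA_{\theta_0}^*\mA_{\theta_0}$, Theorem \ref{tm:2} gives
\[
\E\|\mR_{\theta_0}\zeta\|^2\leq\frac Cn\sum_k\frac{\mu_k}{(\mu+\mu_k)^2}\leq\frac{CT_r(K)}{n}\leq C\delta^2 .
\]
The operator $\mR_\theta$ is the upper right block of the resolvent, at the point $\sqrt{-\mu}$, of the self-adjoint operator
\[
\begin{pmatrix}0&\mA_\theta^*\\ \mA_\theta&0\end{pmatrix}.
\]
Therefore $\|\mR_\theta\|_{\rm op}\leq\mu^{-1/2}$. By the resolvent identity and (\ref{eq:close}), $\|\mR_{\tilde\theta}-\mR_{\theta_0}\|_{\rm op}=o(K^{-1})$. It follows that $\|\mR_{\tilde\theta}\zeta\|\leq C\delta$ with high probability, where $C$ depends on neither $\mu\geq1$ nor $C_1$. Fix $C_1$ so large that $m_0\in\mS$ with high probability.

\textit{Step 5: the retained set is nearly low-dimensional.} Let $\theta_1,\theta_2$ satisfy (\ref{eq:screen}), and put $g=m_1-m_2$. Let $\bar A$ be the average of $A_\theta$ over the segment between them. In this step, $O(\cdot)$ refers to the $L^2$ norm, with constants that do not depend on $\mu$. The function $g^\circ$ vanishes outside $\mU_0$, we have $\chi=1$ on $\mU_0$, and the affine part of $g$ has gradient $O(\|g\|)$. Theorem \ref{tm:1}(i) and (\ref{eq:FF}) thus give
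\[
\varrho_{\theta_2}-\varrho_{\theta_1}=\Pi(\bar A\nabla g^\circ)+O(\|g\|+\delta).
\]
We now use the commutator argument of Friedrichs (1944). Integration by parts shows that $\bar A\nabla\Pi g^\circ-\Pi(\bar A\nabla g^\circ)$, evaluated at $u$, equals
\[
\int\{\bar A(u)-\bar A(u')\}\nabla\mathcal{K}(u-u')\,g^\circ(u')\,du'+\Pi(g^\circ\,\dv\bar A)(u),
\]
where the divergence is taken row by row. The kernel $\mathcal{K}$ is the periodization of a rescaled Schwartz function, so $\int_{\mU}|u||\nabla\mathcal{K}(u)|\,du\leq C$. Since $\bar A$ is Lipschitz, Young's inequality shows that the commutator is $O(\|g\|)$. With $\phi=\Pi g^\circ\in\mathbb{T}_K$, we obtain from (\ref{eq:close}) that
\[
\mA_{\tilde\theta}\phi=\varrho_{\theta_2}-\varrho_{\theta_1}+O(\|g\|+\delta).
\]
The third condition of (\ref{eq:screen}) now yields
\[
\|\mR_{\tilde\theta}\mA_{\tilde\theta}\phi\|\leq2C_1\delta+C\mu^{-1/2}(\|g\|+\delta).
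\]

Let $\mathbb{V}$ be spanned by the affine functions and the eigenfunctions of $\mA_{\tilde\theta}^*\mA_{\tilde\theta}$ with eigenvalue at most $\mu$. On each remaining eigenfunction, $\mR_{\tilde\theta}\mA_{\tilde\theta}$ acts as multiplication by a number that is at least $1/2$. Also $\|g^\circ-\phi\|\leq CK^{-s}\leq C\delta$. Therefore
\[
\dist(g,\mathbb{V})\leq\|g^\circ-\phi\|+2\|\mR_{\tilde\theta}\mA_{\tilde\theta}\phi\|\leq C\delta+C\mu^{-1/2}\|g\| .
\]
Fix $\mu$ so that the coefficient of $\|g\|$ is at most $1/4$. By Theorem \ref{tm:2},
\[
\dim\mathbb{V}\leq d+1+C(1+\mu)T_r(K)\leq Mn\delta^2
\]
for a constant $M$, which we take large enough for (\ref{eq:cone}) to hold. The set $\mS$ depends only on $y$ and $(z_i)_{i\in\mI_1}$. Lemma \ref{la:rank}, with $\mI=\mI_2$ and $C_2=4M+10$, gives $\|\hat m-m_0\|\leq C\delta$ with high probability. Only finitely many such events were used, so their total failure probability can be made smaller than $\alpha$. \qed

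\section{Proofs of Theorem \ref{tm:4} and Corollary \ref{cy:1}}

Let $\delta=\delta_{n,r}$ and $K=\lceil\delta^{-1/s}\rceil$, so that $K^2\leq Cn^{1/s}$. Let $x_1,\dots,x_d$ be the coordinates of $u$ in an orthonormal eigenbasis of $G_n(\lambda)$, ordered by decreasing eigenvalue. Let $\nabla_r$ be the gradient in the first $r$ of them.

\textit{Step 1: the information.} Let $m\in\mM$ satisfy $\sup|\nabla m-\lambda|\leq C/K$, and let $\phi$ be smooth and vanish outside $\mU_0$. The density of $y$ given $z$ has the form (\ref{eq:dens}), with standard normal factors evaluated at $y_i-m(u_i)-z_i$. Differentiating its logarithm in the direction $\phi$ gives the score (\ref{eq:score}). Apply (\ref{eq:iso}) to the standard normal vector $\varepsilon$, conditionally on $z$, with $V_i=\phi(u_i)$. The Fisher information is
\[
I_m(\phi)=\sum_i\E\phi(u_i)^2+\sum_{i,k}\E\big[\{c_{ik}^\top\nabla\phi(u_i)\}\{c_{ki}^\top\nabla\phi(u_k)\}\big].
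\]
These expectations involve only $y$, whose marginal density is $p$ with $f$ the $N(0,2)$ density. For $i\neq k$, integrate by parts with $\mX^{ik}_l$, which fixes $u_k$, and then with $\mX^{ki}_{l'}$, which fixes $u_i$. The $(i,k)$ term becomes
\[
\E\Big[\phi(u_i)\phi(u_k)\,p^{-1}\sum_{l,l'}\mX^{ki}_{l'}\mX^{ik}_l(c_{ik,l}\,c_{ki,l'}\,p)\Big].
\]
By (\ref{eq:der}), the factor multiplying $\phi(u_i)\phi(u_k)$ is at most $Q_{ik}\sum_{j\sim i\text{ or }j\sim k}\Xi_j$ in absolute value. By Lemma \ref{la:dens}, the terms with $i\neq k$ sum to at most $Cn\|\phi\|^2$.

The resolvent identity gives $|c_{ii}-\gamma_i(\lambda)|\leq C/K$. Since $p_{i,\theta}\leq C$, the terms with $i=k$ sum to at most
\[
Cn\int\nabla\phi^\top G_n(\lambda)\nabla\phi+CnK^{-2}\|\nabla\phi\|^2 .
\]
The eigenvalues of $G_n(\lambda)$ are bounded, and those after the $r$-th are at most $CK^{-2}$. We conclude that
\begin{equation}\label{eq:info}
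I_m(\phi)\leq Cn\big(\|\phi\|^2+\|\nabla_r\phi\|^2+K^{-2}\|\nabla\phi\|^2\big).
\end{equation}

\textit{Step 2: the hypotheses.} Take a smooth radial function $\chi_0$ that vanishes outside $\mU_0$ and equals one near the origin. Fix $b$ so large that $\chi_0=1$ on $E=\{0\leq x_l\leq\pi/b\text{ for all }l\}$. For $k\in\{1,\dots,K\}^d$, put
\[
\phi_k=\chi_0\prod_{l=1}^d\sin(bk_lx_l),\qquad \sigma_k^2=\frac1{n(1+k_1^2+\dots+k_r^2)} .
\]
The $\phi_k$ have integral zero by symmetry. On $E$ they are orthogonal and have the same constant norm. Also $\sum_k\sigma_k^2=T_r(K)/n\asymp\delta^2$.

For $\tau\in[-1,1]^{K^d}$ and a small constant $\epsilon$, let
\[
m_\tau(u)=\lambda^\top u+\epsilon\sum_k\tau_k\sigma_k\phi_k(u).
\]
The nonlinear part is $\chi_0$ times a trigonometric polynomial with frequencies of order at most $K$. So $\|m_\tau^\circ\|_{H^s}\leq C\epsilon K^s\delta\leq C\epsilon$. By the Cauchy--Schwarz inequality, $\sup|\nabla m_\tau^\circ|\leq CK^{1+d/2}\delta\leq C/K$. Hence $m_\tau\in\mM$ for small $\epsilon$ and large $n$, and (\ref{eq:info}) gives $I_{m_\tau}(\phi_k)\leq C\sigma_k^{-2}$.

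Consider two sign vectors that differ only in coordinate $k$. Integrating the absolute score along the edge between them bounds the total variation distance of the two laws by $\epsilon\sigma_k\sup_\tau I_{m_\tau}(\phi_k)^{1/2}\leq C\epsilon$. Choose $\epsilon$ so that this is at most $1/2$.

\textit{Step 3: Assouad's argument} (see Tsybakov, 2009). Draw $\tau$ uniformly from the sign vectors. Given an estimator $\check m$, let $\check\tau_k$ be the sign of $\int_E(\check m-\lambda^\top u)\phi_k$, and put $Z=\sum_k\sigma_k^21\{\check\tau_k\neq\tau_k\}$. Bessel's inequality on $E$ gives $\|\check m-m_\tau\|^2\geq c\epsilon^2Z$. By Step 2, each sign is wrong with probability at least $1/4$, so $\E Z\geq\sum_k\sigma_k^2/4$. Since $Z\leq\sum_k\sigma_k^2$, it follows that $\P(Z\geq\sum_k\sigma_k^2/8)\geq1/8$. The same bound holds for at least one fixed $\tau$, which proves Theorem \ref{tm:4}. \qed

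\medskip

For Corollary \ref{cy:1}, the upper bound is Theorem \ref{tm:3}. For the lower bound, apply Theorem \ref{tm:4} with the given $r$ if $r\leq2$. If $r\geq3$, apply it with $d$ in place of $r$, which gives the same rate. It remains to check that the hypotheses lie in $\mP_r(\kappa)$. They satisfy $a_{i,\theta}(u)=p_{i,\theta}(u)\{\gamma_i(\lambda)+o(1)\}$ uniformly, and $c\leq p_{i,\theta}\leq C$ on $\mU$ by Lemmas \ref{la:dens} and \ref{la:minor}. For $r\geq1$, this gives $\eig_r\{\Gamma_\theta(u)\}\geq c^2\eig_r\{G_n(\lambda)\}-o(1)$. So (\ref{eq:rank}) holds for small $\kappa$ and large $n$. \qed

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Birg\'e, L. (1983). Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. \textit{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 65.

Birman, M. S. and Solomjak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \textit{Mathematics of the USSR-Sbornik}, 2.

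Cavanagh, C. and Sherman, R. P. (1998). Rank estimators for monotonic index models. \textit{Journal of Econometrics}, 84.

Chen, X. and Reiss, M. (2011). On rate optimality for ill-posed inverse problems in econometrics. \textit{Econometric Theory}, 27.

Cliff, A. D. and Ord, J. K. (1973). \textit{Spatial Autocorrelation}. Pion.

Fefferman, C. and Phong, D. H. (1983). Subelliptic eigenvalue problems. In \textit{Conference on Harmonic Analysis in Honor of Antoni Zygmund}. Wadsworth.

Friedrichs, K. O. (1944). The identity of weak and strong extensions of differential operators. \textit{Transactions of the American Mathematical Society}, 55.

Gupta, A., Lee, J. and Rossi, F. (2024). Testing linearity of spatial interaction functions \`a la Ramsey. arXiv:2412.14778.

Gupta, A. and Robinson, P. M. (2018). Pseudo maximum likelihood estimation of spatial autoregressive models with increasing dimension. \textit{Journal of Econometrics}, 202.

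Hall, P. and Horowitz, J. L. (2005). Nonparametric methods for inference in the presence of instrumental variables. \textit{Annals of Statistics}, 33.

Han, A. K. (1987). Non-parametric analysis of a generalized regression model: the maximum rank correlation estimator. \textit{Journal of Econometrics}, 35.

Hayes, A. and Levin, K. (2024). Minimax rates for the linear-in-means model reveal an identifiability-estimability gap. arXiv:2410.10772.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \textit{Journal of the American Statistical Association}, 58.

Horowitz, J. L. (1996). Semiparametric estimation of a regression model with an unknown transformation of the dependent variable. \textit{Econometrica}, 64.

Hoshino, T. (2022). Sieve IV estimation of cross-sectional interaction models with nonparametric endogenous effect. \textit{Journal of Econometrics}, 229.

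Hyv\"arinen, A. (2005). Estimation of non-normalized statistical models by score matching. \textit{Journal of Machine Learning Research}, 6.

Jenish, N. (2016). Spatial semiparametric model with endogenous regressors. \textit{Econometric Theory}, 32.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. \textit{Annals of Statistics}, 1.

Lee, L.-F. (2004). Asymptotic distributions of quasi-maximum likelihood estimators for spatial autoregressive models. \textit{Econometrica}, 72.

Liang, X. and Zou, T. (2023). Quasi-score matching estimation for spatial autoregressive model with random weights matrix and regressors. arXiv:2305.19721.

Matzkin, R. L. (2008). Identification in nonparametric simultaneous equations models. \textit{Econometrica}, 76.

Matzkin, R. L. (2015). Estimation of nonparametric models with simultaneity. \textit{Econometrica}, 83.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. \textit{Annals of Statistics}, 10.

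Tsybakov, A. B. (2009). \textit{Introduction to Nonparametric Estimation}. Springer.

Xu, X. and Lee, L.-F. (2015). A spatial autoregressive model with a nonlinear transformation of the dependent variable. \textit{Journal of Econometrics}, 186.

\endgroup
\end{document}
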